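# A short coupling proof of the dimension-free error bounds for the Graph Filter and Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bounds of Rimella and Whiteley for approximate filtering and smoothing in high-dimensional factorial hidden Markov models. On any one block of coordinates, their Graph Filter and Graph Smoother perform exact inference for a modified likelihood. Coupling the true and modified posterior laws of the hidden path reduces the error analysis to three linear inequalities. The proof needs no filter stability estimate, no decay of correlations for the approximate filter, and no bound on the error of a localized Bayes update. The resulting estimates have explicit constants and show that the second of the two terms in the original bounds can be deleted.

## 1. Introduction

In a factorial hidden Markov model (FHMM; Ghahramani and Jordan, 1997), many hidden chains evolve independently and become dependent once the data are observed. The cost of exact inference is exponential in the number of chains. A remedy going back to Boyen and Koller (1998) is to replace the filtering distribution, after each step, by a product of distributions on blocks of coordinates.

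For models in which the coordinates interact through the dynamics, Rebeschini and van Handel (2015) proved that such approximations can have local errors bounded uniformly in time and dimension. They apply the Dobrushin comparison theorem repeatedly: to prove local filter stability, to propagate decay of correlations along the approximate recursion, and to bound the error of one step. Finke and Singh (2017) obtained related results for smoothing.

Rimella and Whiteley (2022), henceforth RW, carried this programme over to FHMMs. Their Graph Filter updates each block using only nearby likelihood factors, and their Graph Smoother adds a backward pass. Their main theorems are dimension-free error bounds for these two algorithms. The analysis builds on a bound for one localized Bayes update, which requires decay of correlations for the distribution being updated. We know of no other proof of these theorems.

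The closest precedent for our method is Rebeschini and van Handel (2014, Section 4.2). They bound the bias of the block filter by realizing it as a marginal of an auxiliary law on paths and comparing that law with the true posterior. We borrow this idea. We also use the classical coupling form of Dobrushin's argument (Vasershtein, 1969; Dobrushin, 1970), formulated with Gibbs samplers as in Weitz (2005) and Marton (2015).

### 1.1 Setting and Contributions

We prove both theorems of RW by one argument, which rests on two observations.

1. The transition kernel is a product, so everything that the other blocks pass to a block $K$ can be absorbed into a modified likelihood on $K$.
2. The modified likelihood keeps the factors interior to $K$ and averages the product of the others. Averaging preserves bounds on ratios, whatever distribution is used to average.

The second observation is what shortens the proof. The approximate filter outside $K$ enters only as the averaging distribution, so we never have to estimate it.

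We cover all initial distributions allowed in the statements of RW, including those that do not factorize. Those statements assert the existence of a parameter region and of constants. We supply our own, and do not compare their numerical values with those in RW's online appendix.

Section 2 fixes the model. Section 3 gives the change of likelihood (Proposition 1) and the error bounds (Theorems 2 and 3), and deduces the statements of RW. Section 4 contains two examples concerning correlated initial distributions. Appendix A contains all the proofs and uses no result from the papers cited above.

## 2. Factorial models, filtering and smoothing

Let $\mathbb X$ and $V$ be finite sets. For $U\subseteq V$, write $x^U$ for the restriction of $x\in\mathbb X^V$ and $\mu^U$ for the marginal of a distribution $\mu$ on $\mathbb X^V$. Put
$$\|\mu-\nu\|=\max_A|\mu(A)-\nu(A)|,\qquad \|\mu-\nu\|_U=\|\mu^U-\nu^U\|.$$
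Fix a partition $\mathcal K$ of $V$ into *blocks*. We say that $\mu$ *factorizes* if $\mu=\bigotimes_{K\in\mathcal K}\mu^K$.

### 2.1 The model

The hidden chain has initial distribution $\mu_0$ and transition probabilities $p(x,z)=\prod_{v\in V}p^v(x^v,z^v)$. The observations $y_1,\dots,y_T$ are fixed, and the likelihood at time $t$ is
$$g_t(x)=\prod_{f\in F}g_t^f(x),\qquad g_t^f(x)=g^f(x^{N(f)},y_t).$$
Here $N(\cdot)$ denotes the neighbourhood in a finite bipartite graph on $V\cup F$, with graph distance $d$. As in RW, $d$ is finite, so the graph is connected. Section A.4 removes this assumption.

Throughout, $(\epsilon_-,\epsilon_+,\kappa)\in(0,1)^3$ and
$$\epsilon_-\le p^v(\cdot,\cdot)\le\epsilon_+,\qquad \kappa\le g_t^f(\cdot)\le 1/\kappa\qquad\text{for all }v,f,t. \tag{A}$$
We use the following quantities from RW:
$$\Upsilon=\max_{v\in V}\mathbf{card}\,N(v),\qquad \Upsilon^{(2)}=\max_{v\in V}\mathbf{card}\{u\in V:d(u,v)\le2\},$$
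$$\tilde\Upsilon=\max_{u,v\in V}\mathbf{card}(N(u)\cap N(v)),\qquad a=a(\mathcal K)=2\max_{K\in\mathcal K}\max_{v\in K}\mathbf{card}\{f\in N(v):N(f)\not\subseteq K\}.$$
If there are at least two blocks, connectedness gives a factor adjacent to two of them. Hence
$$\text{either }\mu_0\text{ factorizes or }a\ge2. \tag{1}$$

### 2.2 Exact recursions

Define
$$\mathsf P\mu(z)=\sum_x\mu(x)p(x,z),\qquad \mathsf R_\nu\mu(x)=\sum_z\frac{\nu(x)p(x,z)}{\mathsf P\nu(z)}\,\mu(z).$$
The filtering and smoothing distributions are given by
$$\pi_0=\mu_0,\quad \pi_t\propto g_t\,\mathsf P\pi_{t-1};\qquad \pi_{T|T}=\pi_T,\quad \pi_{t|T}=\mathsf R_{\pi_t}\pi_{t+1|T}. \tag{2}$$
The $\pi_{t|T}$ are the time marginals of the path law
$$\mathbb P(x_0,\dots,x_T)\propto\mu_0(x_0)\prod_{t=1}^Tp(x_{t-1},x_t)\,g_t(x_t). \tag{3}$$
This holds for arbitrary positive functions $g_t$. Indeed, substituting $g_t\propto\pi_t/\mathsf P\pi_{t-1}$ turns (3) into the backward Markov chain $\pi_T(x_T)\prod_{t<T}\pi_t(x_t)p(x_t,x_{t+1})/\mathsf P\pi_t(x_{t+1})$.

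## 3. Approximate filtering and smoothing

Fix an integer $m\ge0$. For a block $K$, let
$$\ell_t^K=\prod_{f:\,d(f,K)\le2m+1}g_t^f .$$
This product includes every factor adjacent to $K$, which is the only property of it that we need. The Graph Filter starts from $\tilde\pi_0=\mu_0$ and sets
$$\tilde\pi_t=\bigotimes_{K\in\mathcal K}\tilde\pi_t^K,\qquad \tilde\pi_t^K(x^K)\propto\sum_{x^{V\setminus K}}\ell_t^K(x)\,\mathsf P\tilde\pi_{t-1}(x),\qquad t\ge1. \tag{4}$$
The Graph Smoother sets $\tilde\pi_{T|T}=\tilde\pi_T$ and $\tilde\pi_{t|T}=\mathsf R_{\tilde\pi_t}\tilde\pi_{t+1|T}$.

### 3.1 Localization as a change of likelihood

Fix a block $K$. Put $h_1=\ell_1^K$ and, for $t\ge2$,
$$h_t(x)=\sum_{w\in\mathbb X^{V\setminus K}}\ell_t^K(x^K,w)\,(\mathsf P\tilde\pi_{t-1})^{V\setminus K}(w). \tag{5}$$
Let $\mathbb Q$ be the path law (3) with each $g_t$ replaced by $h_t$.

**Proposition 1.** *For $1\le t\le T$, the law of $x_t^K$ under $\mathbb Q$ is $\tilde\pi_{t|T}^K$. If $\mu_0$ factorizes, this also holds for $t=0$.*

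The proof is in Section A.1. It remains to compare $\mathbb P$ and $\mathbb Q$, whose single-site conditional distributions are both explicit.

### 3.2 Graph Filter

Set
$$\rho=1-\frac{\epsilon_-}{\epsilon_+},\qquad \eta=\Upsilon^{(2)}\big(1-\kappa^{2\tilde\Upsilon}\big),\qquad \delta=\rho+\eta .$$
For the unconditioned hidden chain, let $\mu^v_{x,z}$ be the law of $X_0^v$ given $X_0^{V\setminus v}=x^{V\setminus v}$ and $X_1=z$. On null events, fix any version. Let
$$\tilde C_{v,u}=\tfrac12\max\big\{\|\mu^v_{x,z}-\mu^v_{x',z}\|:\ x,x',z\in\mathbb X^V,\ x^{V\setminus u}=x'^{\,V\setminus u}\big\}.$$
The condition of RW on the initial distribution is
$$\widetilde{\mathrm{Corr}}(\mu_0,\beta):=\max_{v\in V}\sum_{u\in V}e^{\beta d(v,u)}\tilde C_{v,u}\le 2e^{-\beta}\rho+2e^{2\beta}\eta. \tag{B}$$

**Theorem 2.** *Assume (A) with $\delta<1/6$, and (B) for some $\beta>0$. Let $\Lambda=1$ if $\mu_0$ factorizes, and $\Lambda=\max\{1,6\Upsilon\delta\}$ otherwise. Then for all $m\ge0$, $K\in\mathcal K$, $J\subseteq K$ and $1\le t\le T$,*
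$$\|\pi_t-\tilde\pi_t\|_J\le\tfrac32\,\Lambda\,\big(1-\kappa^{a(\mathcal K)}\big)\,\mathbf{card}(J).$$

The proof is in Section A.3.

The filtering theorem of RW (their Section 3.2) asserts that there is a region $\mathcal R_0\subseteq(0,1)^3$, determined by $\Upsilon,\Upsilon^{(2)},\tilde\Upsilon$, with the following property. If (A) holds with $(\epsilon_-,\epsilon_+,\kappa)\in\mathcal R_0$, and (B) holds with $\beta>0$ small enough in terms of these six parameters, then
$$\|\pi_t-\tilde\pi_t\|_J\le\Big[\alpha_1(\beta)\big(1-\kappa^{a(\mathcal K)}\big)+\gamma_1(\beta)\big(1-\kappa^{b(m,\mathcal K)}\big)e^{-\beta m}\Big]\mathbf{card}(J). \tag{6}$$
Here $b(m,\mathcal K)$ is twice the largest degree of a vertex of $V$ at distance more than $2m$ from some block, and is zero if there is no such vertex.

Theorem 2 gives (6) for every $\beta>0$, with
$$\mathcal R_0=\{\epsilon_-\le\epsilon_+,\ 6\Upsilon\delta<1\},\qquad \alpha_1=\tfrac32,\qquad\gamma_1=0.$$
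It also gives (6) on the larger region where $6\delta<1$. There the constants are unchanged if $\mu_0$ factorizes, and in general one can take $\beta\le1/\Upsilon$ and $\alpha_1(\beta)=3/(2\beta)$.

Increasing $m$ may well improve the algorithm. The value $\gamma_1=0$ says that the first term of (6), which does not depend on $m$, already covers the localization error at $m=0$.

### 3.3 Graph Smoother

**Theorem 3.** *Under the assumptions of Theorem 2, for all $m\ge0$, $K\in\mathcal K$, $J\subseteq K$ and $1\le t\le T$,*
$$\|\pi_{t|T}-\tilde\pi_{t|T}\|_J\le\tfrac32\,\Lambda\,\big(1-\kappa^{a(\mathcal K)}\big)\,\mathbf{card}(J). \tag{7}$$
*If $\mu_0$ factorizes, (7) also holds for $t=0$. Whether or not it factorizes,*
$$\|\pi_{0|T}-\tilde\pi_{0|T}\|_J\le6\rho\,\mathbf{card}(J). \tag{8}$$

The proof is also in Section A.3.

The smoothing theorem of RW (their Section 3.3) is the analogue of (6) for $\|\pi_{t|T}-\tilde\pi_{t|T}\|_J$. It has its own region $\tilde{\mathcal R}_0$, takes $\beta>\log2$, and has constants $\alpha_2,\gamma_2$ that may depend on $\beta,\epsilon_-,\epsilon_+$.

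For the times $1\le t\le T$ returned by their algorithm, (7) gives this statement with $\tilde{\mathcal R}_0=\mathcal R_0$, $\alpha_2=3/2$ and $\gamma_2=0$. The same holds at $t=0$ if $\mu_0$ factorizes. To cover all $0\le t\le T$ and all $\mu_0$ satisfying (B) at once, take
$$\tilde{\mathcal R}_0=\mathcal R_0\cap\{\epsilon_-/\epsilon_+\ge\kappa^2\},\qquad\alpha_2=6,\qquad\gamma_2=0 .$$
On this region, if $\mu_0$ does not factorize then $\rho\le1-\kappa^2\le1-\kappa^a$ by (1), so (8) gives the required bound.

## 4. Examples

Correlated initial distributions enter our results in two ways: through the factor $\Lambda$, and through the separate treatment of $t=0$. The following examples, which the proofs do not use, show that neither can be dropped.

Take $V=\{u,v\}$ with singleton blocks, $\mathbb X=\{-1,1\}$, and transition probabilities $(1+\lambda ss')/2$ from $s$ to $s'$ in each coordinate. Let $\epsilon_\pm=(1\pm\lambda)/2$ with $0<\lambda<1/11$, so that $\rho<1/6$. Join $u$ and $v$ by one factor identically equal to $1$, and take $m=1$. Then $a=2$ and $b=0$.

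The initial distributions below tend to the uniform distribution as $r\downarrow0$. Given $\lambda$ and $\beta$, we can therefore fix $r\in(0,1/2)$ so that (B) holds for every $\kappa$.

**Dependence on the degree.** Let $\mu_0(x)=(1+rx^ux^v)/4$. Attach $\Upsilon-1$ further factors to $u$ alone, each equal to $1$ at time $1$ and to $\kappa^{-x^u}$ at time $2$. The $v$-marginal of $\tilde\pi_2$ is uniform, whereas $\pi_2(x)\propto(1+r\lambda^4x^ux^v)\kappa^{-(\Upsilon-1)x^u}$. Thus
$$\frac{\|\pi_2-\tilde\pi_2\|_{\{v\}}}{1-\kappa^a}=\frac{r\lambda^4\tanh\big((\Upsilon-1)\log(1/\kappa)\big)}{2(1-\kappa^2)}\longrightarrow\frac{r\lambda^4(\Upsilon-1)}4\qquad(\kappa\uparrow1).$$
So the linear growth of $\Lambda$ in $\Upsilon$ is of the right order.

**Smoothing at time zero.** Use no further factors, and let $T=1$ and $\mu_0(x)=(1+rx^u+rx^ux^v)/4$. Under $\pi_{0|1}=\mu_0$ the mean of $x^v$ is zero. With $D=1+r\lambda z^u$ we have $\tilde\pi_1(z)=D/4$, so the mean of $x^v$ under $\tilde\pi_{0|1}$ is
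$$\sum_z\frac D4\cdot\frac{\lambda Dz^v+r\lambda z^u}{D+r\lambda^2z^uz^v}=\frac{r\lambda(1-\lambda^2)}2\sum_{z^u=\pm1}\frac{z^uD^2}{D^2-r^2\lambda^4}<0 .$$
This error does not depend on $\kappa$. Hence, with $\beta$ and $\epsilon_\pm$ fixed, no bound of the form (6) can hold at $t=0$ for all $\kappa$ close to $1$.

## 5. Conclusion

The error bounds for the Graph Filter and Smoother follow from a direct comparison of two posterior path laws. The comparison makes no use of the averaging distribution in (5), and for that reason it does not measure the gain from increasing $m$. Quantifying that gain would require a finer bound than either (6) or Theorem 2. It would also be useful to remove the requirement that $\epsilon_-/\epsilon_+$ be close to one, perhaps with the block updates of Rebeschini and van Handel (2014).

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\mathsf P^K$ and $\mathsf R^K$ be the operators of Section 2.2 for the kernel $p^K=\prod_{v\in K}p^v$ on $\mathbb X^K$. If $\nu$ factorizes, then so does $\mathsf P\nu$, and for every $\mu$,
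$$(\mathsf P\nu)^K=\mathsf P^K\nu^K,\qquad(\mathsf R_\nu\mu)^K=\mathsf R^K_{\nu^K}\mu^K. \tag{9}$$
Since $\tilde\pi_t$ factorizes for $t\ge1$, equations (4), (5) and (9) give
$$\tilde\pi_t^K\propto h_t\,\mathsf P^K\tilde\pi_{t-1}^K\quad(t\ge2),\qquad\tilde\pi_{t|T}^K=\mathsf R^K_{\tilde\pi_t^K}\tilde\pi_{t+1|T}^K\quad(1\le t<T).$$
These are the exact recursions (2) on $\mathbb X^K$, started at time $1$. The $\tilde\pi^K_{t|T}$ are therefore the time marginals of the law proportional to
$$\tilde\pi_1^K(x_1^K)\prod_{t=2}^Tp^K(x_{t-1}^K,x_t^K)\,h_t(x_t^K).$$
This is the law of $(x_1^K,\dots,x_T^K)$ under $\mathbb Q$. To see this, sum $\mathbb Q$ over $x_T^{V\setminus K},\dots,x_2^{V\setminus K}$, which appear only in transition probabilities. Then sum over $x_0$ and $x_1^{V\setminus K}$, using (4) at $t=1$.

Finally, the time-$0$ marginal of $\mathbb Q$ is $\mathsf R_{\mu_0}$ applied to its time-$1$ marginal. If $\mu_0$ factorizes, (9) gives the claim for $t=0$. ∎

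### A.2 Two elementary lemmas

Both lemmas are standard tools in Dobrushin's method. Call a positive function $\phi$ on $\mathbb X$ *$r$-flat* if $\phi(s)\ge r\phi(s')$ for all $s,s'$. An average of $r$-flat functions is $r$-flat, and the product of an $r$-flat and an $r'$-flat function is $rr'$-flat.

**Lemma 4.** *Let $\mu\propto w\phi$ and $\nu\propto w\psi$ be distributions on $\mathbb X$, where $w\ge0$ and $\phi,\psi$ are $r$-flat. Then $\|\mu-\nu\|\le1-r$.*

*Proof.* We have $\psi(s)\phi(s')\ge r^2\phi(s)\psi(s')$. Multiplying by $w(s)w(s')$ and summing over $s\in A$ and $s'\notin A$ gives $\nu(A)\mu(A^c)\ge r^2\mu(A)\nu(A^c)$. Hence $\nu(A)\ge r\mu(A)$ or $\mu(A^c)\ge r\nu(A^c)$. In either case, $\mu(A)-\nu(A)=\nu(A^c)-\mu(A^c)\le1-r$. ∎

For a distribution $P$ on a finite product $\mathbb X^I$ and $x$ in its support, let $P^i_x$ be the conditional law of coordinate $i$ given that the other coordinates agree with $x$.

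**Lemma 5.** *Any two distributions $P,Q$ on $\mathbb X^I$ have a coupling $(X,Z)$ such that*
$$\Pr(X^i\ne Z^i)=\mathbb E\,\|P_X^i-Q_Z^i\|\qquad\text{for every }i\in I.$$

*Proof.* Consider the following Markov chain on $\operatorname{supp}P\times\operatorname{supp}Q$. From $(x,z)$, choose $i\in I$ uniformly and resample $(x^i,z^i)$ from a maximal coupling of $P_x^i$ and $Q_z^i$. A step of this chain maps couplings of $P$ and $Q$ to couplings of $P$ and $Q$.

Start the chain from $P\otimes Q$ and take a limit point of the Cesàro averages of its laws. This is a stationary coupling. With $n=\mathbf{card}(I)$, stationarity gives
$$\Pr(X^i\ne Z^i)=\Big(1-\frac1n\Big)\Pr(X^i\ne Z^i)+\frac1n\,\mathbb E\,\|P_X^i-Q_Z^i\|,$$
which is the claim. ∎

### A.3 Proof of Theorems 2 and 3

Since $\pi_t=\pi_{t|t}$ and $\tilde\pi_t=\tilde\pi_{t|t}$, Theorem 2 follows from Theorem 3 applied with horizon $t$. We prove Theorem 3.

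We have $\tilde C_{v,v}=0$, and $d(v,u)\ge2$ for $u\ne v$. So (B) gives $\sum_u2\tilde C_{v,u}\le4e^{-3\beta}\rho+4\eta\le4\delta$. We use (B) only through the weaker bound
$$\sum_{u\in V}2\tilde C_{v,u}\le5\delta\qquad(v\in V). \tag{10}$$

Fix $K$, and couple $X\sim\mathbb P$ and $Z\sim\mathbb Q$ by Lemma 5 with $I=\{0,\dots,T\}\times V$. Put
$$q_{t,v}=\Pr(X_t^v\ne Z_t^v),\qquad q_U=\max_{0\le t\le T,\ v\in U}q_{t,v}.$$
At the times covered by Proposition 1,
$$\|\pi_{t|T}-\tilde\pi_{t|T}\|_J\le\Pr(X_t^J\ne Z_t^J)\le q_K\,\mathbf{card}(J).$$
For (7), it thus suffices to show that $q_K\le\frac32\Lambda(1-\kappa^a)$.

**Step 1: sites with $t\ge1$.** The single-site conditional laws are
$$\mathbb P_x^{t,v}(s)\propto p^v(x_{t-1}^v,s)\,p^v(s,x_{t+1}^v)\,g_t(s,x_t^{V\setminus v}),$$
$$\mathbb Q_z^{t,v}(s)\propto p^v(z_{t-1}^v,s)\,p^v(s,z_{t+1}^v)\,h_t(s,z_t^{V\setminus v}),$$
with the middle factors omitted if $t=T$. We pass from the first law to the second one factor at a time, and bound the cost of each replacement in total variation by Lemma 4.

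The transition factors are $(1-\rho)$-flat, so replacing them costs at most
$$\rho\,\mathbf 1\{x_{t-1}^v\ne z_{t-1}^v\}+\rho\,\mathbf 1\{x_{t+1}^v\ne z_{t+1}^v\}.$$
As a function of coordinate $v$, each $g_t^f$ is $\kappa^2$-flat, and is constant unless $f\in N(v)$. So $g_t$ and $h_t$ are both $\kappa^{2\Upsilon}$-flat in that coordinate. Taking expectations as in Lemma 5,
$$q_{t,v}\le2\rho\,q_V+\big(1-\kappa^{2\Upsilon}\big)\qquad(t\ge1,\ v\in V). \tag{11}$$

For $v\in K$ we replace the likelihood in two stages. Let $g_t^\circ=\prod_{f:\,N(f)\subseteq K}g_t^f$, a function of the coordinates in $K$, and write $g_t=g_t^\circ g_t'$ and $h_t=g_t^\circ h_t'$.

- Each of $g_t'$ and $h_t'$ is a product, or an average of products, of factors with $N(f)\not\subseteq K$. At most $a/2$ of these factors involve $v$. Both functions are therefore $\kappa^a$-flat in coordinate $v$, and replacing $g'_t(s,x_t^{V\setminus v})$ by $h'_t(s,z_t^{V\setminus v})$ costs at most $1-\kappa^a$.
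- In the argument of $g_t^\circ$, change $x_t^u$ to $z_t^u$ for each $u\in K\setminus\{v\}$ in turn. Up to a constant independent of $s$, this alters only factors in $N(u)\cap N(v)$. It costs at most $(1-\kappa^{2\tilde\Upsilon})\mathbf 1\{x_t^u\ne z_t^u\}$, and costs nothing unless $d(u,v)=2$. There are at most $\Upsilon^{(2)}$ such $u$.

Every indicator that has appeared now refers to a coordinate in $K$, so
$$q_{t,v}\le(2\rho+\eta)\,q_K+\big(1-\kappa^a\big)\qquad(t\ge1,\ v\in K). \tag{12}$$

**Step 2: sites with $t=0$.** Here $\mathbb P_x^{0,v}=\mu^v_{x_0,x_1}$ and $\mathbb Q_z^{0,v}=\mu^v_{z_0,z_1}$, with $x_0,z_0\in\operatorname{supp}\mu_0$. Since $\mu^v_{x_0,x_1}(s)\propto\mu_0(s,x_0^{V\setminus v})\,p^v(s,x_1^v)$, Lemma 4 bounds the cost of replacing $x_1$ by $z_1$. We then change $x_0$ to $z_0$ one coordinate at a time and use the definition of $\tilde C$. This gives
$$\|\mu^v_{x_0,x_1}-\mu^v_{z_0,z_1}\|\le\rho\,\mathbf 1\{x_1^v\ne z_1^v\}+\sum_u2\tilde C_{v,u}\mathbf 1\{x_0^u\ne z_0^u\}. \tag{13}$$
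If $\mu_0$ factorizes and $v\in K$, only the coordinates $u\in K$ need to be changed, because $(z_0^K,x_0^{V\setminus K})$ lies in the support and gives the same conditional law as $z_0$. By (10),
$$q_{0,v}\le6\delta\,q_V\quad(v\in V),\qquad q_{0,v}\le6\delta\,q_K\quad(v\in K,\text{ if }\mu_0\text{ factorizes}). \tag{14}$$

**Step 3: taking maxima.** Recall that $6\delta<1$ and $2\rho+\eta<1/3$. If the maximum $q_V$ is attained at $t=0$, then $q_V=0$ by (14). Otherwise (11) applies at a maximizing site. In both cases,
$$q_V\le\tfrac32\big(1-\kappa^{2\Upsilon}\big)\le\tfrac32\Upsilon\big(1-\kappa^2\big).$$
Now consider a site $(t,v)$ at which $q_K$ is attained.

- If $t\ge1$, then (12) gives $q_K\le\frac32(1-\kappa^a)$.
- If $t=0$ and $\mu_0$ factorizes, then (14) gives $q_K=0$.
- If $t=0$ and $\mu_0$ does not factorize, then $a\ge2$ by (1), and (14) gives $q_K\le6\delta q_V\le\frac32(6\Upsilon\delta)(1-\kappa^a)$.

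This proves (7), including the case $t=0$ when $\mu_0$ factorizes, and with it Theorem 2.

**The bound (8).** Both $\pi_{0|T}$ and $\tilde\pi_{0|T}$ are mixtures of the distributions $\nu_z(x)\propto\mu_0(x)p(x,z)$, $z\in\mathbb X^V$. The single-site conditional laws of $\nu_z$ are the $\mu^v_{x,z}$. Couple $\nu_z$ and $\nu_{z'}$ by Lemma 5, and let $q$ be the largest single-site disagreement probability. By (10) and (13), $q\le\rho+5\delta q$, so $q\le6\rho$. Thus $\|\nu_z-\nu_{z'}\|_J\le6\rho\,\mathbf{card}(J)$ for all $z,z'$, and (8) follows by convexity. ∎

### A.4 Two variants of the hypotheses

**The coefficients in (B).** RW introduce $\tilde C_{v,u}$ in order to define $\widetilde{\mathrm{Corr}}$, but their displayed formula has $C_{v,u}$, the same coefficient without conditioning on $X_1$. Our theorems hold under that reading too.

Conditioning on $X_1$ reweights the conditional laws by a $(1-\rho)$-flat function $\phi$. If $\mu'\propto\phi\mu$ and $\nu'\propto\phi\nu$, then
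$$\mu'(A)-\nu'(A)=\frac{\sum_s(\mu(s)-\nu(s))\,\phi(s)\,(\mathbf 1_A(s)-\nu'(A))}{\sum_s\mu(s)\phi(s)}\le\frac{\max\phi}{\min\phi}\,\|\mu-\nu\|,$$
because $\phi\,(\mathbf 1_A-\nu'(A))$ has oscillation at most $\max\phi$. Hence $\tilde C_{v,u}\le\frac65C_{v,u}$. Since $\frac65\cdot4\delta\le5\delta$, (10) still holds.

**Disconnected graphs.** Connectedness was used only for (1). Allow $d=\infty$, with the convention $\infty\cdot0=0$ in (B), and suppose $a=0$. Distinct blocks are then at infinite distance, so (B) forces $\tilde C_{v,u}=0$ between them.

Fix $z$ and $K$. Apply Lemma 5 to the conditional laws of $x^K$ under $\nu_z$, given any two values of $x^{V\setminus K}$ of positive probability. By (10) and (13), the largest disagreement probability satisfies $q\le5\delta q$, so these laws coincide. Thus $\nu_z$ factorizes, and so does $\mu_0$. This proves (1) without connectedness.
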